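# Limit shape of the optimal set in polyhedral Weber problems with random demand sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Weber problem in $\mathbb R^n$ with infimal distances to $M$ independent, identically distributed polytopes, measured by polyhedral norms. We assume uniformly bounded complexity and Lipschitz constants, and positions with a positive, continuous, decaying density. We prove that, along even $M$ and along odd $M$, the optimal set, translated and magnified by $M$, converges in total variation. The limit is the typical cell of a Poisson hyperplane tessellation in a random subspace. The law of this subspace is explicit and depends on the additive group generated by the differences of the gradients of the distances. The Chebyshev and tropical norms are treated as particular cases. In the plane we show how the arithmetic of the demand sets decides between a point, a segment and a polygon.

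**Keywords:** Location Theory, Polyhedral norms, Stochastic Geometry.

## 1 Introduction

The Weber problem with infimal distances asks for the minimizers of

$$F_M(x)=\sum_{i=1}^M\omega_i\,d_i(x,A_i),\qquad d_i(x,A_i)=\min_{a\in A_i}\gamma_i(x-a),$$

where the $A_i$ are compact convex sets, the $\gamma_i$ are norms and the $\omega_i$ are positive weights. Extending work of Durier and Michelot [DM85], Nickel, Puerto and Rodríguez-Chía [NPR00] showed that the optimal set $S_M$ is a generalized elementary convex set (see [HC26] for a recent treatment). For polyhedral data it is therefore a face of the subdivision of space into the linearity domains of $F_M$. In their Example 4.1 this face is a segment, and in their Example 5.1 it is a region.

This suggests a question: which kind of face should one expect? One might guess that random data give a single point, or else a face of the subdivision picked uniformly. In general both guesses are wrong. For instance, take the Chebyshev norm and many standard Gaussian demand points with equal weights. In $\mathbb R^3$, the optimal set is asymptotically a solid when $M$ is even. When $M$ is odd, it is a segment with limiting probability $3/4$ and a point with limiting probability $1/4$. In $\mathbb R^n$, its limiting mean codimension grows like $\sqrt{\pi n/8}$.

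Our aim is to determine the whole limit law of $S_M$ (position, dimension and shape) for random polyhedral data under assumptions (A1) and (A2) below. To our knowledge this law is new even for demand points, apart from the cases that reduce to medians on a line.

The position is known to be asymptotically normal, by the theory of convex M-estimators [Nie92]. That theory works at scale $M^{-1/2}$, where a set of diameter of order $M^{-1}$ is invisible. Drezner and Simchi-Levi [DS92] studied how often the Euclidean Weber point is a demand point. Lin and Yoshida [LY18] studied non-uniqueness for the tropical norm, and Comăneci and Joswig [CJ24] found an arithmetic bound on the dimension of the optimal set for a simplicial gauge. Closest in its question is the work of Talbut, McCormack and Monod [TMM26]. They prove that for *squared* polyhedral distances to random points the minimizer is unique with probability tending to one. Corollary 3.2 tells exactly when this holds for the Weber objective with finitely many types of demand.

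Our proof sums over basic solutions and applies a local limit theorem. This idea, and the resulting weighting of bases by squared determinants, come from quantile regression; see Koenker and Bassett [KB78] and Knight [Kni08]. Here we also keep track of the degenerate bases, which produce the non-uniqueness, and of the surrounding subdivision. The *zero* cell of a Poisson tessellation is known to arise from intersections of random translates of a convex body [MM22]. In our problem it is the *typical* cell that arises.

Section 2 contains the model and the tools, and Section 3 the limit theorem. Section 4 treats two classical norms and Section 5 the plane. Some remarks close the paper.

## 2 Basic tools and definitions

The dimension $n$ is fixed and $|\cdot|$ is the Euclidean norm. A *type* $\theta$, in a standard Borel space, specifies measurably a nonempty polytope $K_\theta$ (possibly a point), a polyhedral norm $\gamma_\theta$ and a weight $\omega_\theta>0$. Put

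$$\varphi_\theta(y)=\omega_\theta\min_{a\in K_\theta}\gamma_\theta(y-a).$$

A *demand* is a random pair $(\theta,\xi)$, with demand set $\xi+K_\theta$. For independent copies $(\theta_i,\xi_i)$ we have $F_M(x)=\sum_{i\le M}\varphi_{\theta_i}(x-\xi_i)$. Throughout the paper we assume:

**(A1)** The number of affine pieces and the Lipschitz constant of $\varphi_\theta$ are bounded uniformly in $\theta$.

**(A2)** Given $\theta$, the vector $\xi$ has a continuous density with $0<f_\theta(\xi)\le c_0(1+|\xi|)^{-n}$, where $c_0$ does not depend on $\theta$.

When we speak of *finitely many types*, each has positive probability.

A *wall* $W$ of $\varphi_\theta$ is a common facet of two maximal linearity domains. If their gradients are $p^-$ and $p^+$, the *jump* across $W$ is $b_W=p^+-p^-$, and $\nu_W=b_W/|b_W|$ is a unit normal to $W$. Near a point $y_0\in ri(W)$,

$$\varphi_\theta(y)=\varphi_\theta(y_0)+\langle p^-,y-y_0\rangle+\langle b_W,y-y_0\rangle^+.\tag{1}$$

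Exchanging the two sides changes the sign of the jump. Let $\mathcal W$ be the set of pairs $(\theta,W)$, written simply $W$. It carries the finite measure $m$ obtained from the law of $\theta$ and counting measure on the walls. Define

$$\lambda_x(W)=\int_W f_\theta(x-y)\,dy,$$

with respect to $(n-1)$-dimensional measure. The integrals of $(1+|y|)^{-n}$ over hyperplanes are uniformly bounded. Hence $\lambda_x(W)$ is bounded, positive, and continuous in $x$.

**Lemma 2.1** *The function $\bar F(x)=\mathbb E[\varphi_\theta(x-\xi)-\varphi_\theta(-\xi)]$ has a unique minimizer. It is of class $C^2$, with gradient $\mathbb E\nabla\varphi_\theta(x-\xi)$ and positive definite Hessian $\int b_W\nu_W^T\lambda_x(W)\,dm$.*

**Proof:** The gradient formula follows by dominated convergence. By (1), the distributional derivative of $\nabla\varphi_\theta$ is the sum over the walls of $b_W\nu_W^T$ times surface measure. Convolving with $f_\theta$ and averaging gives the stated Hessian, which is continuous.

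The jumps of each $\varphi_\theta$ span $\mathbb R^n$, since otherwise this coercive function would be affine on a line. So the Hessian is positive definite. Finally, $\bar F(sx)/s\to\mathbb E\,\omega_\theta\gamma_\theta(x)>0$ for $x\neq0$ as $s\to\infty$, so $\bar F$ is coercive. □

We place this minimizer at the origin, and write $\lambda=\lambda_0$ and $H=\nabla^2\bar F(0)$. The *jump measure* $a$ is the image of $|b_W|^{-1}\lambda(W)\,dm$ under $W\mapsto b_W$. Then $H=\int bb^T da$, and the Cauchy–Binet formula gives

$$\int\det(b_1,\dots,b_n)^2\,da^{\otimes n}=n!\,\det H.\tag{2}$$

Let $\mathcal P$ be a Poisson process on $\mathcal W\times\mathbb R$ with intensity $\lambda(W)\,dm\,ds$. We identify $(W,s)$ with the hyperplane $\{h:s+\langle\nu_W,h\rangle=0\}$. Equivalently, the hyperplanes $\{\langle b,h\rangle=\sigma\}$ have intensity $da\,d\sigma$. Their normals span $\mathbb R^n$, so their cells are almost surely polytopes. Let $Z_0$ be the cell containing the origin.

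The process induces a stationary tessellation on every linear subspace $L\ne\{0\}$. Its *typical cell* $Z(L)$ has the Palm distribution of the cells: each cell is counted once, and is translated so that its lexicographically smallest vertex is the origin [SW08, Chapter 10]. We put $Z(\{0\})=\{0\}$.

Let $k=\dim L$, and let $\det_L(b_1,\dots,b_k)$ denote the determinant of the orthogonal projections of the $b_j$ onto $L$. If it is nonzero, we call the vectors *well oriented on $L$* when the origin is the lexicographically smallest point of the cone $\{h\in L:\langle b_j,h\rangle\le0\ \forall j\}$. Changing the sign of $b_j$ reverses exactly one generator of this cone. So exactly one choice of signs is well oriented. The next representation is standard.

**Lemma 2.2** *Draw $(b_1,\dots,b_k)$, independently of $\mathcal P$, with law proportional to $|\det_L|\,da^{\otimes k}$, and orient the vectors well on $L$. Then $Z_0\cap\{h\in L:\langle b_j,h\rangle\le0\ \forall j\}$ has the law of $Z(L)$.*

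**Proof:** Almost surely each vertex in $L$ lies on exactly $k$ hyperplanes, so it is the smallest vertex of exactly one cell. Sum over $k$-tuples of hyperplanes with the Slivnyak–Mecke formula. Then replace their offsets $\sigma_j=\langle b_j,h\rangle$ by their intersection point $h\in L$. The Jacobian is $|\det_L|$, and stationarity gives the result. □

We turn to the arithmetic of the problem. Let $\mu$ be the law of $\nabla\varphi_\theta(-\xi)$. It has mean zero and compact support $V$. Since $f_\theta>0$, after discarding a null set of types the gradients of all pieces of every $\varphi_\theta$ lie in $V$. Fix $p_0\in V$ and let

$$G=\text{the closure of the additive group generated by }V-V.$$

This group contains the jumps, so it spans $\mathbb R^n$. In particular the covariance $\Sigma$ of $\mu$ is positive definite. We denote the density of $N(0,\Sigma)$ by $g$.

In suitable linear coordinates $G=\mathbb R^d\times\mathbb Z^{n-d}$. Let $G_0$ be its identity component. Each coset $C$ of $G$ carries a unique $G$-invariant measure $\eta_C$ with asymptotic density one in $\mathbb R^n$. It is Lebesgue measure if $G=\mathbb R^n$, and counting measure times the covolume if $G$ is a lattice.

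**Remark 2.1** The convex hull of the gradients of $\varphi_\theta$ is the dual unit ball scaled by $\omega_\theta$. Its vertices come in opposite pairs, so $2p_0\in G$. Thus the coset $G-Mp_0$ depends only on the parity of $M$. If $K_\theta$ has interior points with positive probability, then $0\in V$ and this coset is always $G$.

We need a version of Stone's local limit theorem [Sto67] in which the law of the summands varies. The proof is the usual Fourier argument.

**Lemma 2.3** *Let $N\to\infty$ with $C'=G+Np_0$ fixed. Let $\mu_N$ be probability measures on $V$ with $\mu_N\to\mu$ weakly and $\sqrt N\int p\,d\mu_N\to c$. For every relatively open $O\subset C'$,*

$$\liminf N^{n/2}\mu_N^{*N}(O)\ge g(c)\,\eta_{C'}(O).$$

**Proof:** Let $\chi_N(\tau)=\int e^{2\pi i\langle\tau,p\rangle}d\mu_N$. These functions converge locally uniformly to the corresponding function $\chi$ of $\mu$. We have $|\chi(\tau)|=1$ exactly on the discrete group $\Gamma=\{\tau:\langle\tau,G\rangle\subset\mathbb Z\}$. Moreover,

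$$\chi_N(\tau+\kappa)=e^{2\pi i\langle\kappa,p_0\rangle}\chi_N(\tau)\qquad(\kappa\in\Gamma).$$

Since $V$ is bounded and the covariances converge to $\Sigma$, Taylor's formula gives $|\chi_N(\tau)|\le e^{-\delta|\tau|^2}$ for $|\tau|\le\delta$, for some $\delta>0$ and all large $N$. It also gives

$$\chi_N(\tau/\sqrt N)^N\to\exp\big(2\pi i\langle\tau,c\rangle-2\pi^2\langle\tau,\Sigma\tau\rangle\big),$$

and the right side has integral $g(c)$.

Let $\psi$ be a Schwartz function whose Fourier transform has compact support. Then $\int\psi\,d\mu_N^{*N}=\int\hat\psi\,\chi_N^N\,d\tau$. Outside small neighbourhoods of the points of $\Gamma$ the integrand is exponentially small. Rescaling in each neighbourhood, we obtain

$$N^{n/2}\int\psi\,d\mu_N^{*N}\to g(c)\sum_{\kappa\in\Gamma}\hat\psi(\kappa)e^{2\pi i\langle\kappa,c'\rangle}=g(c)\int\psi\,d\eta_{C'},$$

where $c'$ is any point of $C'$. The equality is Poisson's summation formula.

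Choose a strictly positive $\psi$ of this kind, for instance the convolution of a nonzero nonnegative one with a Gaussian. Apply the last formula to all modulations of $\psi$. By Lévy's continuity theorem, $\psi N^{n/2}\mu_N^{*N}\to g(c)\psi\,\eta_{C'}$ weakly. Hence $N^{n/2}\mu_N^{*N}\to g(c)\eta_{C'}$ vaguely. All these measures are carried by $C'$, so the inequality follows. □

## 3 Geometrical characterization of the limit

From now on $M\to\infty$ through integers of a fixed parity, and $C=G-Mp_0$.

For a basis $\mathbf b=(b_1,\dots,b_n)$ consisting of jumps, let

$$T(\mathbf b)=\Big\{t\in(\mathbb R/\mathbb Z)^n:\sum_k t_kb_k\in C\Big\}.$$

This set is well defined because $b_k\in G$. It is a coset of a closed subgroup of the torus, so it has a uniform probability distribution.

**Definition 3.1** *The random polytope $Z_C$ is constructed in three steps.*

1. *Draw $\mathbf b$ with law $\det(\mathbf b)^2\,da^{\otimes n}/(n!\det H)$, which is a probability by (2).*
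2. *Draw $t$ uniformly from $T(\mathbf b)$. Put $J=\{k:t_k\ne0\}$ and $L=\{h:\langle b_k,h\rangle=0\ \forall k\in J\}$.*
3. *Given these choices, let $Z_C$ have the law of the typical cell $Z(L)$.*

The signs of the jumps do not affect this construction. For $J\subset\{1,\dots,n\}$ define

$$\Pi_J=\Big\{\sum_{k\in J}t_kb_k:0<t_k<1\Big\},\qquad \Pi_\emptyset=\{0\},$$

$$Q_J=\{h:\langle b_k,h\rangle=0\ (k\in J),\ \ \langle b_k,h\rangle\le0\ (k\notin J)\}.$$

**Lemma 3.1**

1. *Given $\mathbf b$, the set $J$ has probability $\eta_C(\Pi_J)/|\det\mathbf b|$.*
2. *If $\eta_C(\Pi_J)>0$, then $\Pi_J\cap C$ is relatively open in $C$.*
3. *Take $(\mathbf b,J)$ independent of $\mathcal P$, with $\mathbf b$ well oriented on $\mathbb R^n$. Then $Z_0\cap Q_J$ has the law of $Z_C$.*

**Proof:**

1. The sets $\Pi_J$ partition $\sum_k[0,1)b_k$. The translates of this parallelotope by the lattice $\sum_k\mathbb Zb_k\subset G$ tile $\mathbb R^n$, so it has $\eta_C$-measure $|\det\mathbf b|$. By invariance, the normalized restriction of $\eta_C$ corresponds to the uniform law on $T(\mathbf b)$.

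2. The coset $C$ is a discrete union of translates of $G_0$. If the span of $\Pi_J$ does not contain $G_0$, it meets each translate in a null set. Otherwise each translate lies in the span or misses it, and $\Pi_J$ is open in its span.

3. By part 1, the law of $(\mathbf b,J)$ is
$$\frac{|\det\mathbf b|\;\eta_C(\Pi_J)}{n!\det H}\,da^{\otimes n}.\tag{3}$$
Now $|\det\mathbf b|$ is $|\det_L(b_k:k\notin J)|$ times a function of $(b_k)_{k\in J}$, and $\eta_C(\Pi_J)$ depends only on $(b_k)_{k\in J}$. So, given $J$ and these vectors, the remaining vectors have the law required in Lemma 2.2. They are well oriented on $L$ because $Q_J$ is a face of $Q_\emptyset$. □

We next describe the optimal set at scale $1/M$. Fix $R>0$, and let $B_R$ be the closed Euclidean ball of radius $R$ about the origin. Given a point $x$ and a demand $(\theta,\xi)$, consider the ball $x-\xi+B_{R/M}$.

- The demand is *free at $x$* if this ball meets no wall of $\varphi_\theta$.
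- It is *simple at $x$, with data $(W,s)$,* if the ball meets only the wall $W$ and misses its relative boundary. Here $s\in[-R,R]$ is $M$ times the signed distance, in the direction $\nu_W$, from the hyperplane of $W$ to $x-\xi$.

**Definition 3.2** *A point $x$ is a basic solution if the following conditions hold.*

1. *Every demand is free or simple at $x$.*
2. *Exactly $n$ demands are simple with $s=0$, and the jumps $b_1,\dots,b_n$ of their walls $W_1,\dots,W_n$ are linearly independent.*
3. *With the sides of these walls labelled so that $\mathbf b$ is well oriented, there is $t\in[0,1)^n$ such that*
$$\sum_{k=1}^n(p_k^-+t_kb_k)+{\sum_i}'\,\nabla\varphi_{\theta_i}(x-\xi_i)=0,\tag{4}$$
*where the second sum runs over the other $M-n$ demands.*

*Its record consists of $u=\sqrt M\,x$, the walls $W_k$, the set $J=\{k:t_k\neq0\}$, and the data $(W_j',s_j)_{j\le r}$ of the other simple demands. Both lists are ordered by the indices of the demands.*

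**Lemma 3.2** *A basic solution $x$ is the lexicographically smallest point of $S_M$. Moreover, $M(S_M-x)\cap B_R$ consists of the $h\in Q_J\cap B_R$ that are not strictly separated from the origin by any hyperplane $(W_j',s_j)$.*

**Proof:** By (1) and (4), for $|h|\le R$,

$$M\big[F_M(x+h/M)-F_M(x)\big]=\sum_{k}\big(\langle b_k,h\rangle^+-t_k\langle b_k,h\rangle\big)+\sum_j|b_{W_j'}|\Big(-\operatorname{sgn}(s_j)\big(s_j+\langle\nu_{W_j'},h\rangle\big)\Big)^+.$$

Every term is nonnegative, so $x$ is optimal by convexity. The terms vanish simultaneously exactly on the set described. Since $S_M$ is convex, $S_M\subset x+Q_\emptyset$, and the smallest point of this cone is $x$. □

In particular there is at most one basic solution. This allows us to find its law from a lower bound alone.

**Lemma 3.3** *A basic solution exists with probability tending to one, and its record converges in total variation. In the limit the following three objects are independent:*

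- *$u$, with law $N(0,H^{-1}\Sigma H^{-1})$;*
- *$(\mathbf b,J)$, with law (3) up to the signs of the jumps;*
- *$\{(W_j',s_j)\}$, with the law of $\mathcal P$ restricted to $|s|\le R$.*

**Proof:** We compute the sub-probability density $\rho_M$ of the record. The reference measure is $du\,dm^{\otimes n}(dm\,ds)^{\otimes r}$, with counting measure in $J$ and $r$. Fix a value of the record, and put $x=u/\sqrt M$ and $N=M-n-r$.

*One demand.* The event that a demand is simple at $x$ with data $(W,s)$ has density $M^{-1}\ell_M(W,s)$, where

$$\ell_M(W,s)=\int_W f_\theta(x-y-s\nu_W/M)\,\mathbf 1\{\text{the demand }(\theta,\,x-y-s\nu_W/M)\text{ is simple at }x\}\,dy.$$

For $y\in ri(W)$ the indicator equals one for large $M$. So $\ell_M(W,s)\to\lambda(W)$ by (A2) and dominated convergence.

Let $q_M$ be the probability that a demand is free at $x$. The $R/M$-neighbourhood of a wall lies in a slab of width $2R/M$, whose base is the $R/M$-neighbourhood of the wall within its hyperplane. Dominated convergence therefore gives

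$$1-q_M\le\frac{2R\bar\lambda+o(1)}{M},\qquad\bar\lambda=\int\lambda\,dm.\tag{5}$$

Let $\mu_N$ be the law of $\nabla\varphi_\theta(x-\xi)$ given that the demand is free. By (5) and the continuity of the densities, $\mu_N\to\mu$. By Lemma 2.1 its mean is

$$\nabla\bar F(x)+O(1/M)=Hu/\sqrt M+o(M^{-1/2}).$$

Thus Lemma 2.3 applies with $c=Hu$.

*The density.* There are $M!/(n!\,r!\,N!)$ ways to assign the indices. For the $n$ demands with $s=0$ substitute $\xi_k=x-y_k$, with $y_k$ in the hyperplane of $W_k$. The map $(x,y_1,\dots,y_n)\mapsto(\xi_1,\dots,\xi_n)$ is an affine bijection with Jacobian $|\det\boldsymbol\nu|$, where $\boldsymbol\nu=(\nu_{W_1},\dots,\nu_{W_n})$. The other demands are independent of these $n$.

Let $v$ be the sum of the $p_k^-$ and of the gradients of the $r$ other simple demands. It is determined by the record and lies in $G+(n+r)p_0$. Condition (4) holds with the prescribed $J$ exactly when the gradients of the free demands have their sum in $-v-\Pi_J$. Since a basic solution is unique, different assignments give disjoint events. Hence

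$$\rho_M=\frac{M!\,M^{-n/2-r}}{n!\,r!\,N!}\,|\det\boldsymbol\nu|\prod_k\ell_M(W_k,0)\prod_j\ell_M(W_j',s_j)\;q_M^N\;\mu_N^{*N}(-v-\Pi_J).$$

*The limit.* The map $p\mapsto-v-p$ carries $C$ onto $G+Np_0$ and preserves the normalized measures. Lemma 2.3 and Lemma 3.1(2) give

$$\liminf M^{n/2}\mu_N^{*N}(-v-\Pi_J)\ge g(Hu)\,\eta_C(\Pi_J),$$

the case $\eta_C(\Pi_J)=0$ being trivial. Together with (5), this yields $\liminf\rho_M\ge\rho$, where

$$\rho=\Big[\det H\;g(Hu)\Big]\cdot\Big[\frac{|\det\boldsymbol\nu|\,\eta_C(\Pi_J)}{n!\det H}\prod_k\lambda(W_k)\Big]\cdot\Big[\frac{e^{-2R\bar\lambda}}{r!}\prod_j\lambda(W_j')\Big].$$

The first factor is the stated normal density. The second induces (3), because $|\det\boldsymbol\nu|=|\det\mathbf b|/\prod_k|b_k|$. The third is the density of the restricted Poisson process. Thus $\int\rho=1$.

By dominated convergence $\int(\rho-\rho_M)^+\to0$. Since $\int\rho_M\le1$, it follows that $\int|\rho-\rho_M|\to0$. □

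We can now state the main result.

**Theorem 3.1** *Assume (A1) and (A2), and place the minimizer of $\bar F$ at the origin. Let $x_M$ be the lexicographically smallest point of $S_M$. As $M\to\infty$ through integers of a fixed parity,*

$$\big(\sqrt M\,x_M,\ M(S_M-x_M)\big)\longrightarrow(U,Z_C)\quad\text{in total variation},$$

*where $C=G-Mp_0$, and $U\sim N(0,H^{-1}\Sigma H^{-1})$ is independent of $Z_C$. If the demand sets have interior points with positive probability, the parity restriction is unnecessary.*

**Proof:** By Lemmas 3.2, 3.3 and 3.1(3), the convergence holds after intersecting the second component with $B_R$. Let $\varepsilon_R$ be the probability that $Z_C$ meets $bd(B_R)$. A convex set that contains the origin and misses $bd(B_R)$ is contained in $B_R$. So the upper limit of the total variation distance in the theorem is at most $2\varepsilon_R$. Since $Z_C$ is almost surely bounded, $\varepsilon_R\to0$ as $R\to\infty$. The last assertion follows from Remark 2.1. □

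As $\dim Z_C=n-|J|$, formula (3) gives the law of the dimension.

**Corollary 3.1** *For $0\le k\le n$,*

$$\lim\mathbb P(\dim S_M=k)=\frac1{k!\,(n-k)!\,\det H}\int|\det\mathbf b|\;\eta_C\big(\Pi_{\{1,\dots,n-k\}}\big)\,da^{\otimes n}.$$

*In particular, the limit for $k=n$ is positive if and only if $G$ is a lattice and $Mp_0\in G$.*

For finitely many types, the two extreme behaviours can be recognized without knowing the densities.

**Corollary 3.2** *Suppose that there are finitely many types.*

1. *Non-uniqueness has positive limiting probability if and only if there is a vector $e\neq0$, orthogonal to $n-1$ linearly independent jumps, such that the group generated by $\{\langle e,p-p'\rangle:p,p'\in V\}$ is discrete and contains $M\langle e,p_0\rangle$.*
2. *$\mathbb P(\dim S_M=n)\to1$ if and only if $Mp_0\in G$ and every basis consisting of jumps generates $G$.*

**Proof:** Every basis of jumps has positive probability in Definition 3.1, up to signs and in any order. Every independent family of jumps extends to such a basis.

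For part 1, let $e$ be orthogonal to $b_1,\dots,b_{n-1}$, and scale it so that $\langle e,b_n\rangle=1$. Then $t_n$ is uniform on $\langle e,C\rangle/\mathbb Z$, a coset of the compact group $\langle e,G\rangle/\mathbb Z$. It vanishes with positive probability exactly when this group is finite and the coset is trivial. This is the stated condition.

For part 2, $T(\mathbf b)=\{0\}$ holds exactly when $C=\sum_k\mathbb Zb_k$. □

**Corollary 3.3** *Suppose that there are finitely many types and that $\mathbb P(\dim Z_C=k)>0$. Given $\dim S_M=k$, the expected number of $j$-faces of $S_M$ tends to $2^{k-j}\binom kj$, the number of $j$-faces of a $k$-cube.*

**Proof:** This is the mean number of $j$-faces of the typical cell of any nondegenerate stationary Poisson hyperplane tessellation of a $k$-dimensional space [SW08, Section 10.3]. The polytope $S_M$ is cut out by halfspaces whose normals are among finitely many jumps. Its face numbers are therefore bounded, and Theorem 3.1 applies. □

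## 4 Relationships with two classical norms

In this section the demand sets are points, and there is one norm and one weight.

### 4.1 The Chebyshev norm

Here the dimension of the optimal set is governed by the cycles of a random mapping.

**Theorem 4.1** *Let $\gamma$ be the $l_\infty$-norm, with $n\ge2$. Let the density satisfy (A2) and be invariant under permutations and sign changes of the coordinates. Choose uniformly a map $\{1,\dots,n\}\to\{1,\dots,n\}$ without fixed points. Then choose uniformly a family of its cycles whose cardinality has the parity of $M$, and let $Y_n$ be their total length.*

*As $M\to\infty$ with fixed parity, $n-\dim S_M$ converges in law to $Y_n$. For either parity, $\mathbb EY_n\sim\sqrt{\pi n/8}$ as $n\to\infty$.*

**Proof:** The gradients are $\pm e_i$. Up to sign the jumps are $e_i\pm e_j$ with $i<j$, and by symmetry they have equal $a$-mass. The coset $C$ consists of the integer vectors whose coordinate sum has the parity of $M$.

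Regard $e_i\pm e_j$ as a signed edge $ij$. By [Zas82], $n$ such vectors are independent exactly when each component of their multigraph has a single cycle and the vectors on that cycle are independent. Each component then has determinant $\pm2$. On a cycle of length at least three, half of the choices of signs are independent. On a cycle of length two the only choice is $\{e_i+e_j,e_i-e_j\}$.

Fix such a multigraph with $c$ cycles, $c_2$ of them of length two. It carries $2^{n-c-c_2}$ bases, each with squared determinant $4^c$. Its probability in Definition 3.1 is thus proportional to $2^{c-c_2}$. This is the number of maps with that multigraph: orient the trees towards the cycles, and each longer cycle in either direction.

There are $|\det\mathbf b|=2^c$ points $t$ of the torus with $\sum t_kb_k\in\mathbb Z^n$. Half the sum of the vectors of a cycle is integral, since each of its vertices lies on two of its edges. Hence these points are exactly those equal to $1/2$ on a family of cycles and to $0$ elsewhere.

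The vectors of a component have determinant $\pm 2$, so they generate all integer vectors of even sum supported on its vertices. The half-sum of its cycle is not in this lattice, and so it has odd coordinate sum. Therefore $T(\mathbf b)$ corresponds to the families whose cardinality has the parity of $M$. This proves the first assertion.

Let $X$ be the number of cyclic points of the map, and $D_k$ the number of derangements of $k$ objects. When $c\ge2$, each cycle is chosen with probability $1/2$. Also

$$\mathbb P(c=1\mid X=k)=(k-1)!/D_k\le3/k.$$

Consequently $|\mathbb EY_n-\mathbb EX/2|\le3/2$.

The ratio of $\mathbb P(X=k)$ to the same probability for an unrestricted uniform map is $(D_k/k!)(1-1/n)^{-n}$. It is bounded and tends to one as $k,n\to\infty$. An unrestricted map has asymptotically $\sqrt{\pi n/2}$ cyclic points on average [FO90]. Bounded values of $k$ contribute $O(1)$ to either mean, so $\mathbb EX\sim\sqrt{\pi n/2}$. □

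**Example 4.1** For $n=3$ there are eight maps, each with one cycle. Two have a cycle of length three and six a cycle of length two. This gives the probabilities stated in the introduction. For $n=4$, three of the $81$ maps have two cycles. Along even $M$, the optimal set is thus a point with limiting probability $1/54$, and four-dimensional with limiting probability $53/54$.

### 4.2 The tropical norm

Identify $\mathbb R^n$ with $\{x\in\mathbb R^{n+1}:\sum x_i=0\}$, and let $\gamma(x)=\max_ix_i-\min_ix_i$. The optimal set is the tropical Fermat–Weber set of [LY18].

**Corollary 4.1** *For $n\ge2$ and any density satisfying (A2), $M(S_M-x_M)$ converges in total variation to the full-dimensional typical cell $Z(\mathbb R^n)$, with no parity restriction. The expected numbers of vertices and facets of $S_M$ tend to $2^n$ and $2n$.*

**Proof:** Both the gradients and the jumps are the vectors $e_i-e_j$, $i\neq j$. So $G$ is the lattice they generate, and $p_0\in G$. A basis of jumps is a spanning tree on $n+1$ vertices, and it generates $G$. Apply Theorem 3.1 and Corollaries 3.2 and 3.3. □

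## 5 The planar case

We first show the effect of replacing demand points by sets.

**Example 5.1** Take the $l_1$-norm, unit weights, the density $f(\xi)=\frac14e^{-|\xi_1|-|\xi_2|}$, and translates of the rhombus

$$K=\{y:\alpha|y_1|+|y_2|\le r\},\qquad0<\alpha\le1,\quad r>0.$$

The conjugate of $\varphi$ is the support function of $K$ restricted to $[-1,1]^2$ [NPR00, Remark 3.4]. Hence the gradients and jumps are the vertices and edge vectors of the subdivision of this square by the normal cones of $K$. The gradients are $0$, $(\pm\alpha,\pm1)$ and $(\pm1,\pm1)$. The jumps are $(\pm\alpha,1)$, $(2\alpha,0)$, $(0,2)$ and, if $\alpha<1$, also $(1-\alpha,0)$.

1. Let $\alpha=1$. Then $G$ is the lattice of integer vectors with even sum. In units of $e^{-r}/4$, the jumps $(\pm1,1)$ have mass $2r$ each, and $(2,0)$ and $(0,2)$ have mass $1$ each. The only basis that does not generate $G$ is $\{(2,0),(0,2)\}$. It has probability $(1+r)^{-2}$, and $T=\{(0,0),(\frac12,\frac12)\}$. In the limit the optimal set is a point with probability
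$$\frac1{2(1+r)^2},$$
and a polygon otherwise.

2. Let $\alpha=1/2$. Then $G=\frac12\mathbb Z\times\mathbb Z$. The basis $\{(1,0),(\frac12,1)\}$ has $T=\{(0,0),(\frac12,0)\}$, and the basis $\{(\pm\frac12,1)\}$ has $T=\{(0,0),(\frac12,\frac12)\}$. Points, segments and polygons all have positive limiting probability.

3. Let $\alpha$ be irrational. Then $G=\mathbb R\times\mathbb Z$. We have $\eta_C(\Pi_\emptyset)=0$, and a single jump has $\eta_C(\Pi_J)>0$ exactly when it is horizontal. The limit is a point or a vertical segment, each with positive probability.

Among regular polygons, only the square and the hexagon produce non-uniqueness in the limit. The square is covered by Theorem 4.1.

**Proposition 5.1** *Consider demand points with equal weights and a density satisfying (A2). Let the unit ball be a regular $2q$-gon.*

1. *If $q\ge4$, the optimal solution is unique with probability tending to one.*
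2. *If $q=3$ and the density is invariant under rotation by $2\pi/3$, then $S_M$ is a triangle, quadrilateral, pentagon or hexagon with limiting probabilities $\frac29$, $\frac7{12}$, $\frac16$ and $\frac1{36}$.*

**Proof:**

1. The group $G$ is invariant under a rotation of order $2q\ge8$. Such a rotation preserves no lattice and no line. Hence $G=\mathbb R^2$, and Corollary 3.1 applies.

2. This is Corollary 4.1 with $n=2$ and three equally weighted directions. The vertex distribution of that typical cell was found by Heerten, Hübner and Thäle [HHT23]; we recall a short computation. Choose coordinates in which the lines are level sets of $h_1$, $h_2$ and $h_1+h_2$, each family with unit rate. Vertices, and hence cells, have intensity $3$. A polygon with widths $w_1,w_2,w_3$ is crossed by no line with probability $e^{-w_1-w_2-w_3}$. Triangles and hexagons therefore have intensities
$$2\int_0^\infty e^{-3w}dw=\frac23,\qquad\int_0^\infty\!\!\int_0^\infty e^{-2(w_1+w_2)}\big(e^{\min(w_1,w_2)}-1\big)^2dw_1dw_2=\frac1{12}.$$
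The other two probabilities follow because the four probabilities sum to one and the mean number of vertices is four. □

## 6 Concluding remarks

The limit law separates two roles of the data. The measure $a$ determines the local tessellation and the distribution of the basis. Given the basis, the coset $C$ determines the law of the face that is selected. The second dependence is discontinuous: Example 5.1 shows that an arbitrarily small change of slope can change the limiting dimensions.

Symmetry of the norms was used in the general theorem only through Remark 2.1. Theorem 3.1 therefore also holds for polyhedral gauges, along any sequence of values of $M$ on which $G-Mp_0$ is constant.

We have not obtained rates of convergence. Curved demand sets and other monotone norms of the vector of distances are not covered by our argument.

## References

[CJ24] A. Comăneci and M. Joswig. Tropical medians by transportation. *Mathematical Programming*, 205, 2024. arXiv:2205.00036.

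[DM85] R. Durier and C. Michelot. Geometrical properties of the Fermat–Weber problem. *European Journal of Operational Research*, 20:332–343, 1985.

[DS92] Z. Drezner and D. Simchi-Levi. Asymptotic behavior of the Weber location problem on the plane. *Annals of Operations Research*, 40:163–172, 1992.

[FO90] P. Flajolet and A.M. Odlyzko. Random mapping statistics. In *EUROCRYPT '89*, LNCS 434, pages 329–354. Springer, 1990.

[HC26] D.H. Hieu and N.D. Cuong. Norm minimisation problems involving distances to convex sets. arXiv:2607.17276, 2026.

[HHT23] N. Heerten, J. Hübner, and C. Thäle. Vertex number of the typical cell in a tri-directional Poisson line tessellation. Preprint, 2023.

[KB78] R. Koenker and G. Bassett. Regression quantiles. *Econometrica*, 46:33–50, 1978.

[Kni08] K. Knight. Asymptotics of the regression quantile basic solution under misspecification. *Applications of Mathematics*, 53:223–234, 2008.

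[LY18] B. Lin and R. Yoshida. Tropical Fermat–Weber points. *SIAM Journal on Discrete Mathematics*, 32, 2018. arXiv:1604.04674.

[MM22] A. Marynych and I. Molchanov. Facial structure of strongly convex sets generated by random samples. *Advances in Mathematics*, 395, 2022. arXiv:2102.10009.

[Nie92] W. Niemiro. Asymptotics for M-estimators defined by convex minimization. *Annals of Statistics*, 20:1514–1533, 1992.

[NPR00] S. Nickel, J. Puerto, and A.M. Rodríguez-Chía. Geometrical properties of generalized single facility location problems. Preprint, August 2000.

[Sto67] C. Stone. On local and ratio limit theorems. In *Proceedings of the Fifth Berkeley Symposium*, volume II, part 2, pages 217–224, 1967.

[SW08] R. Schneider and W. Weil. *Stochastic and Integral Geometry*. Springer, 2008.

[TMM26] R. Talbut, A. McCormack, and A. Monod. On the uniqueness of Fréchet means for polytope norms. arXiv:2603.15785, 2026.

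[Zas82] T. Zaslavsky. Signed graphs. *Discrete Applied Mathematics*, 4:47–74, 1982.
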